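\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Hs}{\mathbb{H}_{\sup}}

\title{Gridding Conditions for Stochastic Stabilizability and Detectability:\\
A Direct Proof by Test Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the gridding theorems of Wakaiki, Ogura, and Hespanha. These theorems concern discrete-time Markov jump linear systems with essentially bounded coefficients and a transition density. Given a finite grid and bounds on the gridding error, they certify stochastic stabilizability and detectability by linear matrix inequalities (LMIs). We show that the quadratic form of each LMI, evaluated at one explicit vector, yields the closed-loop Lyapunov inequality. A trace estimate then bounds the relevant spectral radius. The LMIs, the gains, and the conclusions are those of the original theorems.
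\end{abstract}

\section{Introduction}
A sampled-data loop whose delays are Markovian and shorter than the sampling period can be modeled as a Markov jump linear system. When the delays range over an interval, so does the jump parameter. For jump systems on a general Borel space, Costa and Figueiredo characterized stochastic stability \cite{CF14} and solved the linear quadratic (LQ) problem under stochastic stabilizability and detectability \cite{CF15}. Both properties are defined through the spectral radius of an integral operator and are hard to check directly.

One way to obtain a finite test is gridding, used for aperiodic sampling in, e.g., \cite{Fujioka}. Wakaiki, Ogura, and Hespanha \cite{WOH} brought it to jump systems. Their main results, Theorems 5.2 and 5.8 of \cite{WOH}, state that finitely many LMIs guarantee stochastic stabilizability and detectability and provide the gains. Xiao, Hou, Zhang, and Deng \cite{XHZD} later developed a gridding method for $H_\infty$ analysis, using Schur complements.

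The proofs in \cite{WOH}, which are the only ones we know for these two theorems, start from the Lyapunov inequality and transform it until it becomes linear. Each passes through Schur complements, a slack-variable inequality, congruence transformations, the factorization of an enlarged matrix, and a rescaling of a multiplier. Both also rely on the stability theorem of \cite{CF14} and on a passage from complex to real Lyapunov functions.

In this paper, we start from the LMI and evaluate its quadratic form at a single vector built from the present and next closed-loop states. The result is the expected decrease of the Lyapunov function minus nonnegative terms. This one computation replaces the whole chain of transformations. The only other ingredient is Lemma~\ref{lem:trace}, which we prove in a few lines, so no result of \cite{WOH} or \cite{CF14} is invoked.

The LMIs and the piecewise-constant Lyapunov function are due to \cite{WOH}, and the entries of our vectors that contain the gridding error have counterparts in the factorizations there. Slack variables go back to \cite{OBG}, and their interpretation as multipliers that vanish along trajectories comes from de Oliveira and Skelton \cite{OS}. The scalar multipliers play their usual role for norm-bounded uncertainty \cite{Petersen}. Lemma~\ref{lem:trace} is a special case of one implication in \cite{CF14}, and the trace pairing in its proof is standard \cite{CFM}. Our contribution is the choice of the vectors \eqref{eq:test1} and \eqref{eq:test2}, which makes the intermediate steps unnecessary.

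Section~2 fixes the setting. Section~3 proves the trace estimate, and Section~4 proves the two theorems. The remaining material is not needed for those proofs. It covers the other results of \cite{WOH} that surround the theorems: tightness under an approximability assumption (Section~4.3 and the Appendix) and the reduction of the sampled-data problem (Section~5). Result numbers in \cite{WOH} refer to the arXiv version.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\col(\cdots)$ for a vertical stack, and $\star$ for a block determined by symmetry. Let $\M$ be a Borel space with a $\sigma$-finite measure $\mu$; ``a.e.'' refers to $\mu$. The space $\Hs^{n\times m}$ consists of the measurable, essentially bounded functions $\M\to\mathbb{R}^{n\times m}$, with norm $\|\cdot\|_\infty$. The space $\mathbb{H}^n_{1,\mathbb{C}}$ consists of the integrable functions $V:\M\to\mathbb{C}^{n\times n}$, with norm $\|V\|_1:=\int\|V\|\,d\mu$. The spectral radius is denoted by $r_\sigma$.

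\section{Problem Statement}
Let $\{\phi_k\}$ be a time-homogeneous Markov chain on $\M$ with a jointly measurable transition density $g$. Thus $g\ge0$ and $\int g(\phi,\ell)\mu(d\ell)=1$ for all $\phi$. The second moments of the system $\xi_{k+1}=H(\phi_k)\xi_k$, where $H\in\Hs^{n\times n}$, are propagated by the bounded operator
\[
\Lop_H(V)(\ell):=\int_\M g(\phi,\ell)H(\phi)V(\phi)H(\phi)^\top\mu(d\phi),
\qquad V\in\mathbb{H}^n_{1,\mathbb{C}}.
\]
Fix $A\in\Hs^{n\times n}$, $B\in\Hs^{n\times m}$, and $C\in\Hs^{r\times n}$.

\begin{definition}[\cite{CF15}]
The pair $(A,B)$ is \emph{stochastically stabilizable} if $r_\sigma(\Lop_{A+BF})<1$ for some $F\in\Hs^{m\times n}$. The pair $(C,A)$ is \emph{stochastically detectable} if $r_\sigma(\Lop_{A+LC})<1$ for some $L\in\Hs^{n\times r}$.
\end{definition}

A \emph{grid} is a partition of $\M$ into Borel cells $\B_1,\dots,\B_N$ together with points $c_i\in\B_i$. In \cite{WOH}, the set $\M$ and the cells are boxes, but their shape will play no role. Put
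\[
w_j(\phi):=\int_{\B_j}g(\phi,\ell)\mu(d\ell),\qquad
W(\phi):=\col\big(\sqrt{w_1(\phi)}\,I,\dots,\sqrt{w_N(\phi)}\,I\big)\in\mathbb{R}^{nN\times n}.
\]
For $n\times n$ matrices $S_1,\dots,S_N$, we always write $\bm S:=\diag(S_1,\dots,S_N)$, so that
\begin{equation}\label{eq:WSW}
W(\phi)^\top\bm S\,W(\phi)=\sum_{j=1}^N w_j(\phi)S_j .
\end{equation}
The problem is to verify that the LMIs of \cite{WOH} produce gains $F$ and $L$, constant on each cell, for which the above spectral radii are less than one.

\section{Lyapunov Inequality and Spectral Radius}
Both theorems will be reduced to the following lemma.

\begin{lemma}\label{lem:trace}
Let $H\in\Hs^{n\times n}$ and $S_1,\dots,S_N>0$. Suppose that for each $i$ there is $\epsilon_i>0$ such that, for a.e.\ $\phi\in\B_i$ and all $x\in\mathbb{R}^n$,
\begin{equation}\label{eq:lyap}
\epsilon_i\|x\|^2\le x^\top S_ix-y^\top W(\phi)^\top\bm S\,W(\phi)y,
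\qquad\text{where } y:=H(\phi)x .
\end{equation}
Then $r_\sigma(\Lop_H)<1$.
\end{lemma}

\begin{proof}
Set $S(\phi):=S_i$ on $\B_i$, and take $a,b>0$ with $aI\le S\le bI$. By \eqref{eq:WSW} and \eqref{eq:lyap}, there is $\alpha\in(0,1)$ such that $H^\top(\sum_jw_jS_j)H\le\alpha S$ a.e. If $V\in\mathbb{H}^n_{1,\mathbb{C}}$ has positive semidefinite values, then so does $\Lop_HV$, and Fubini's theorem gives
\[
\int\tr(S\,\Lop_HV)\,d\mu
=\int\tr\Big(H^\top\Big(\sum_jw_jS_j\Big)HV\Big)d\mu
\le\alpha\int\tr(SV)\,d\mu .
\]
Since $a\|V\|\le\tr(SV)\le nb\|V\|$ pointwise, iteration yields $\|\Lop_H^kV\|_1\le(nb/a)\alpha^k\|V\|_1$. A general $V$ equals $V_1-V_2+\mathrm{i}(V_3-V_4)$ with $V_l\ge0$ and $\|V_l\|_1\le\|V\|_1$: take the positive and negative parts of $(V+V^*)/2$ and $(V-V^*)/(2\mathrm{i})$. Hence $\|\Lop_H^k\|\le4(nb/a)\alpha^k$, and $r_\sigma(\Lop_H)\le\alpha$.
\end{proof}

\section{Sufficient Conditions for Stochastic Stabilizability and Detectability}

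\subsection{Stochastic Stabilizability}
The following is \cite[Theorem 5.2]{WOH}, with $\Gamma_i$ standing for the matrix $[\Gamma_{A,i}\ \ \Gamma_{B,i}]$ there.

\begin{theorem}\label{thm:stab}
For $i=1,\dots,N$, let $\Gamma_i:=W(c_i)[A(c_i)\ \ B(c_i)]$, and let $\kappa_i>0$ satisfy
\begin{equation}\label{eq:err1}
\big\|W(\phi)[A(\phi)\ \ B(\phi)]-\Gamma_i\big\|\le\kappa_i
\qquad\text{for a.e.\ }\phi\in\B_i .
\end{equation}
Suppose that $R_i>0$, $U_i\in\mathbb{R}^{n\times n}$, $\bar F_i\in\mathbb{R}^{m\times n}$, and $\lambda_i>0$ solve
\begin{equation}\label{eq:lmi1}
M_i:=\begin{bmatrix}
U_i+U_i^\top-R_i&0&Z_i^\top\Gamma_i^\top&\kappa_iZ_i^\top\\
\star&\lambda_iI&\lambda_iI&0\\
\star&\star&\bm R&0\\
\star&\star&\star&\lambda_iI
\end{bmatrix}>0,\qquad i=1,\dots,N,
\end{equation}
where $Z_i:=\col(U_i,\bar F_i)$ and $\bm R:=\diag(R_1,\dots,R_N)$. Then each $U_i$ is invertible, and the gain $F$ equal to $F_i:=\bar F_iU_i^{-1}$ on $\B_i$ satisfies $r_\sigma(\Lop_{A+BF})<1$. In particular, $(A,B)$ is stochastically stabilizable.
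\end{theorem}

\begin{proof}
The first diagonal block gives $U_i+U_i^\top>0$, so $U_i$ is invertible. Put $S_j:=R_j^{-1}$. Fix $\phi\in\B_i$ at which \eqref{eq:err1} holds, and omit the argument $\phi$. Then $W[A\ \ B]=\Gamma_i+\kappa_i\Delta$ with $\|\Delta\|\le1$. Given $x\in\mathbb{R}^n$, let
\[
y:=(A+BF_i)x,\qquad z:=U_i^{-1}x,\qquad v:=\bm SWy ,
\]
so that $(\Gamma_i+\kappa_i\Delta)Z_iz=Wy=\bm Rv$. At the test vector
\begin{equation}\label{eq:test1}
\zeta:=\col(z,\ v,\ -v,\ -\Delta^\top v),
\end{equation}
the quadratic form of $M_i$ is
\[
\zeta^\top M_i\zeta
=\big[2z^\top x-z^\top R_iz\big]
+\big[v^\top\bm Rv-2v^\top(\Gamma_i+\kappa_i\Delta)Z_iz\big]
-\lambda_i\big[\|v\|^2-\|\Delta^\top v\|^2\big].
\]
The first bracket equals $x^\top S_ix-(z-S_ix)^\top R_i(z-S_ix)$. The second equals $-v^\top\bm Rv=-y^\top W^\top\bm SWy$. The third is nonnegative. Therefore
\[
\zeta^\top M_i\zeta\le x^\top S_ix-y^\top W^\top\bm SWy .
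\]
Since $M_i>0$ and $\|\zeta\|\ge\|z\|\ge\|x\|/\|U_i\|$, the left side is at least $\epsilon_i\|x\|^2$ for some $\epsilon_i>0$ that depends only on $M_i$ and $U_i$. This is \eqref{eq:lyap} for $H=A+BF$, and Lemma~\ref{lem:trace} applies.
\end{proof}

If $U_i$ and $\bar F_i$ do not depend on $i$, then $F$ is constant. This is the delay-independent controller of \cite[Corollary 5.3]{WOH}.

\subsection{Stochastic Detectability}
The next statement is \cite[Theorem 5.8]{WOH}, with $\Upsilon_i$ and $W(c_i)^\top$ standing for $\col(\Upsilon_{A,i},\Upsilon_{C,i})$ and $\Upsilon_{w,i}$.

\begin{theorem}\label{thm:det}
For $i=1,\dots,N$, let $\Upsilon_i:=\col(A(c_i),C(c_i))$, and let $\kappa_{A,i},\kappa_{w,i}>0$ satisfy
\begin{equation}\label{eq:err2}
\|\col(A(\phi),C(\phi))-\Upsilon_i\|\le\kappa_{A,i},\quad
\|W(\phi)-W(c_i)\|\le\kappa_{w,i}
\qquad\text{for a.e.\ }\phi\in\B_i .
\end{equation}
Suppose that $S_i>0$, $U_i\in\mathbb{R}^{n\times n}$, $\bar L_i\in\mathbb{R}^{n\times r}$, and $\lambda_i,\rho_i>0$ solve
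\begin{equation}\label{eq:lmi2}
M_i':=\begin{bmatrix}
U_i+U_i^\top&0&Y_i\Upsilon_i&\kappa_{A,i}Y_i&0&W(c_i)^\top\bm S&\rho_iI\\
\star&\lambda_iI&\lambda_iI&0&0&0&0\\
\star&\star&S_i&0&0&0&0\\
\star&\star&\star&\lambda_iI&0&0&0\\
\star&\star&\star&\star&\rho_iI&\kappa_{w,i}\bm S&0\\
\star&\star&\star&\star&\star&\bm S&0\\
\star&\star&\star&\star&\star&\star&\rho_iI
\end{bmatrix}>0
\end{equation}
for $i=1,\dots,N$, where $Y_i:=[U_i\ \ \bar L_i]$. Then each $U_i$ is invertible, and the gain $L$ equal to $L_i:=U_i^{-1}\bar L_i$ on $\B_i$ satisfies $r_\sigma(\Lop_{A+LC})<1$. In particular, $(C,A)$ is stochastically detectable.
\end{theorem}

\begin{proof}
Again $U_i+U_i^\top>0$, so $U_i$ is invertible. Fix $\phi\in\B_i$ at which \eqref{eq:err2} holds. Then $\col(A,C)=\Upsilon_i+\kappa_{A,i}\Delta$ and $W=W(c_i)+\kappa_{w,i}\Psi$ with $\|\Delta\|,\|\Psi\|\le1$. Given $x\in\mathbb{R}^n$, let $y:=(A+L_iC)x$, so that $Y_i(\Upsilon_i+\kappa_{A,i}\Delta)x=U_iy$. At the test vector
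\begin{equation}\label{eq:test2}
\zeta:=\col(-y,\ -x,\ x,\ \Delta x,\ -\Psi y,\ Wy,\ y),
\end{equation}
the quadratic form of $M_i'$ is
\begin{align*}
\zeta^\top M_i'\zeta
&=x^\top S_ix+2y^\top\big[U_iy-Y_i(\Upsilon_i+\kappa_{A,i}\Delta)x\big]
+y^\top\big[W-2(W(c_i)+\kappa_{w,i}\Psi)\big]^\top\bm SWy\\
&\qquad-\lambda_i\big[\|x\|^2-\|\Delta x\|^2\big]-\rho_i\big[\|y\|^2-\|\Psi y\|^2\big].
\end{align*}
The first bracket vanishes, the second equals $-W$, and the last two are nonnegative. Hence $\zeta^\top M_i'\zeta\le x^\top S_ix-y^\top W^\top\bm SWy$. As $\|\zeta\|\ge\|x\|$, inequality \eqref{eq:lyap} holds for $H=A+LC$, with $\epsilon_i$ the least eigenvalue of $M_i'$. Lemma~\ref{lem:trace} completes the proof.
\end{proof}

\subsection{Tightness}
The LMIs become feasible on sufficiently accurate grids when a solution of the Lyapunov inequality can be approximated uniformly.

\begin{assumption}\label{ass:approx}
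The functions $A$ and $B$ are bounded on $\M$. There exist $S\in\Hs^{n\times n}$ with $S\ge0$, $F\in\Hs^{m\times n}$, and $\epsilon>0$ such that $H:=A+BF$ satisfies
\begin{equation}\label{eq:lyapfull}
S(\phi)-H(\phi)^\top\Big(\int_\M g(\phi,\ell)S(\ell)\mu(d\ell)\Big)H(\phi)\ge\epsilon I\qquad\text{a.e.}
\end{equation}
Moreover, for every $\delta>0$ there exist a grid, symmetric matrices $S_i$, and matrices $F_i$ such that, for each $i$ and a.e.\ $\phi\in\B_i$, all of
\[
S(\phi)-S_i,\qquad F(\phi)-F_i,\qquad [A\ \ B](\phi)-[A\ \ B](c_i),\qquad W(\phi)-W(c_i)
\]
have norm at most $\delta$.
\end{assumption}

\begin{proposition}\label{prop:tight}
Under Assumption~\ref{ass:approx}, conditions \eqref{eq:err1} and \eqref{eq:lmi1} can be satisfied on the grid associated with any sufficiently small $\delta$. The same holds for \eqref{eq:err2} and \eqref{eq:lmi2} if $B$, $F$, $A+BF$, and $[A\ \ B]$ in the assumption are replaced by $C$, $L$, $A+LC$, and $\col(A,C)$.
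\end{proposition}

The hypotheses of \cite[Propositions 5.7 and 5.11]{WOH} imply these assumptions, so both of those results follow. The proof is in the Appendix.

\section{Reduction of the Sampled-data LQ Problem}
We now recall where the jump system comes from. The argument is that of \cite[Section 3]{WOH}, shortened by keeping the weights in the form of a Gram matrix.

Consider the plant $\dot x=A_cx+B_cu$, sampled with period $h$. Let $\M=[\tau_{\min},\tau_{\max}]^p\subset[0,h)^p$, and let the delay $\tau_k$ be the first entry of $\phi_k$. The input equals $u_{k-1}$ on $[kh,kh+\tau_k)$ and $u_k$ on $[kh+\tau_k,(k+1)h)$. With $Q_c\ge0$ and $R_c>0$, the cost is
\[
\mathcal J(u):=E\int_0^\infty\big(x^\top Q_cx+u^\top R_cu\big)dt .
\]
Put $\xi_k:=\col(x(kh),u_{k-1})$. Call an input \emph{adapted} if $u_k$ is measurable with respect to $(\xi_0,\phi_0,\dots,\phi_k)$. Call it \emph{admissible} if, in addition, $E\|x(t)\|^2\to0$ and $E\|u_k\|^2\to0$.

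Let $\beta(\theta):=\int_0^\theta e^{A_cs}B_c\,ds$. For $\phi$ with first entry $\tau$, let $\gamma:=\beta(\max\{\theta-\tau,0\})$, let $\chi$ be the indicator of $\theta\ge\tau$, and define
\[
T(\phi,\theta):=\begin{bmatrix}e^{A_c\theta}&\beta(\theta)-\gamma&\gamma\\0&(1-\chi)I&\chi I\end{bmatrix}.
\]
Variation of constants gives
\begin{equation}\label{eq:T}
\col\big(x(kh+\theta),u(kh+\theta)\big)=T(\phi_k,\theta)\col(\xi_k,u_k),\qquad 0\le\theta<h,
\end{equation}
and $\xi_{k+1}=A(\phi_k)\xi_k+B(\phi_k)u_k$ with $[A\ \ B](\phi):=T(\phi,h)$. The Gram matrix
\[
\Pi(\phi)=\begin{bmatrix}\Pi_{11}&\Pi_{12}\\\star&\Pi_{22}\end{bmatrix}
:=\int_0^hT(\phi,\theta)^\top\diag(Q_c,R_c)\,T(\phi,\theta)\,d\theta ,
\]
partitioned according to $(\xi_k,u_k)$, is positive semidefinite, and $\Pi_{22}\ge(h-\tau_{\max})R_c>0$. We may therefore set $G:=\Pi_{22}^{-1}\Pi_{12}^\top$ and $\bar A:=A-BG$, and factor $C^\top C=\Pi_{11}-\Pi_{12}G$ and $D^\top D=\Pi_{22}$.

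\begin{proposition}[{\cite[Theorem 3.6]{WOH}}]
The substitution $\bar u_k=u_k+G(\phi_k)\xi_k$ maps the admissible inputs bijectively onto the adapted inputs of $\xi_{k+1}=\bar A(\phi_k)\xi_k+B(\phi_k)\bar u_k$ for which $E\|\xi_k\|^2\to0$. Moreover,
\[
\mathcal J(u)=\sum_{k=0}^\infty E\big(\|C(\phi_k)\xi_k\|^2+\|D(\phi_k)\bar u_k\|^2\big).
\]
This holds for each initial distribution, so $u$ is optimal if and only if $\bar u$ is.
\end{proposition}

\begin{proof}
The substitution is invertible and preserves adaptedness and the trajectory $\{\xi_k\}$. Admissibility clearly implies $E\|\xi_k\|^2\to0$. The converse follows from \eqref{eq:T}, because $T$ is bounded and $u_k$ is a component of $\xi_{k+1}$. By \eqref{eq:T}, the cost of the $k$th period is the quadratic form of $\Pi(\phi_k)$ at $\col(\xi_k,u_k)$. Completing the square turns it into $\|C(\phi_k)\xi_k\|^2+\|D(\phi_k)\bar u_k\|^2$. Tonelli's theorem gives the formula for $\mathcal J$.
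\end{proof}

When the chain has a transition density, Theorems~\ref{thm:stab} and~\ref{thm:det} apply to $(\bar A,B)$ and $(C,\bar A)$. They test the hypotheses of the Riccati theorem of \cite{CF15}, which is quoted in \cite{WOH} and is neither used nor reproved here.

\begin{remark}
Suppose that $p\ge2$, $\tau_{\min}<\tau_{\max}$, and $\phi_k=\col(\tau_k,\dots,\tau_{k-p+1})$. The transition law from a point with first entry $\tau$ is then carried by the slice $\{\ell:\ell_2=\tau\}$. A $\sigma$-finite measure charges only countably many of these slices, so a transition density cannot exist at every point.

The LMIs are still informative in this case. For an arbitrary transition kernel, let $w_j(\phi)$ be the probability of moving from $\phi$ into $\B_j$, and require \eqref{eq:err1} or \eqref{eq:err2} for every $\phi\in\B_i$. The test vectors then give \eqref{eq:lyap} everywhere. Let $\xi_{k+1}=H(\phi_k)\xi_k$, where $\xi_0$ is square integrable and conditionally independent of the chain given $\phi_0$. With $S,a,b,\alpha$ as in the proof of Lemma~\ref{lem:trace}, conditioning on the past shows that $E(\xi_k^\top S(\phi_k)\xi_k)$ contracts by the factor $\alpha$ at each step. Hence $E\|\xi_k\|^2\le(b/a)\alpha^kE\|\xi_0\|^2$. This is the usual Lyapunov argument; see \cite{HH} for general driving processes.
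\end{remark}

\section{Concluding Remarks}
Each gridding theorem of \cite{WOH} follows from one evaluation of a quadratic form and a trace estimate. The evaluation also explains the auxiliary blocks of the LMIs: their cross terms restore the true coefficients from the values at the grid point, and what remains of them is nonpositive. It would be interesting to see whether the gridding conditions of \cite{XHZD} for $H_\infty$ analysis admit a similar treatment.

\appendix
\section{Proof of Proposition~\ref{prop:tight}}
Let $\delta\le1$. All constants below are independent of $\delta$, $N$, and $i$. If $\mu(\B_i)=0$, then $w_i\equiv0$ and the assumption places no restriction on $S_i$ or the gain on $\B_i$. For such cells we take the gain to be zero and $S_i:=\big(\epsilon+(\|S\|_\infty+1)\sup\|A\|^2\big)I$. Since \eqref{eq:lyapfull} implies $S\ge\epsilon I$ a.e., for small $\delta$ all $S_i$ satisfy $(\epsilon/2)I\le S_i\le bI$ with a constant $b$, and the gains are uniformly bounded.

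Write $W_i:=W(c_i)$ and $P_i:=W_i^\top\bm SW_i$. Let $H_i$ be $A(c_i)+B(c_i)F_i$ in the first case and $A(c_i)+L_iC(c_i)$ in the second. Note that $\|W(\phi)\|=1$ for all $\phi$, and that $P_i$ is a convex combination of the $S_j$ with $\mu(\B_j)>0$. We claim that, for small $\delta$,
\begin{equation}\label{eq:nominal}
S_i-H_i^\top P_iH_i\ge(\epsilon/2)I,\qquad i=1,\dots,N.
\end{equation}
For null cells this follows from the choice of $S_i$. For any other cell, pick a point $\phi\in\B_i$ at which all the a.e.\ conditions hold. The integral in \eqref{eq:lyapfull} is within $\delta$ of $W(\phi)^\top\bm SW(\phi)$, hence within $(1+2b)\delta$ of $P_i$. Also, $S(\phi)-S_i$ and $H(\phi)-H_i$ are $O(\delta)$. Thus \eqref{eq:nominal} follows from \eqref{eq:lyapfull}.

For stabilizability, choose $U_i=R_i:=S_i^{-1}$, $\bar F_i:=F_iR_i$, and
\[
\kappa_i=\lambda_i=\kappa:=\big(1+\sup\|[A\ \ B]\|\big)\delta .
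\]
Then \eqref{eq:err1} holds by the triangle inequality. For an arbitrary $\zeta=\col(z,e,v,q)$, put $x:=R_iz$ and $\tilde v:=v+\bm SW_iH_ix$. Completing squares gives
\begin{align*}
\zeta^\top M_i\zeta&=x^\top(S_i-H_i^\top P_iH_i)x+\tilde v^\top\bm R\tilde v
-\kappa\big(\|v\|^2+\|Z_iz\|^2\big)\\
&\qquad+\kappa\big(\|e+v\|^2+\|q+Z_iz\|^2\big).
\end{align*}
The vectors $v$ and $Z_iz$ are images of $(x,\tilde v)$ under uniformly bounded linear maps. By \eqref{eq:nominal}, the first line is therefore positive definite in $(x,\tilde v)$ for small $\delta$. The whole form is then nonnegative and vanishes only at $\zeta=0$.

For detectability, choose $U_i:=P_i$, $\bar L_i:=P_iL_i$, and $\kappa_{A,i}=\kappa_{w,i}=\lambda_i=\rho_i:=\delta$, so that \eqref{eq:err2} holds. For an arbitrary $\zeta=\col(s,e,x,d,q,f,t)$, put $\tilde s:=s+H_ix$ and $\tilde f:=f+W_is$. Then
\begin{align*}
\zeta^\top M_i'\zeta&=x^\top(S_i-H_i^\top P_iH_i)x+\tilde s^\top P_i\tilde s+\tilde f^\top\bm S\tilde f
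-\delta\big(\|x\|^2+\|Y_i^\top s\|^2+\|\bm Sf\|^2+\|s\|^2\big)\\
&\qquad+\delta\big(\|e+x\|^2+\|d+Y_i^\top s\|^2+\|q+\bm Sf\|^2+\|t+s\|^2\big).
\end{align*}
For the same reason as before, the first line is positive definite in $(x,\tilde s,\tilde f)$ when $\delta$ is small. Hence $M_i'>0$. \qed

\begin{thebibliography}{99}
\bibitem{CF14} O.~L.~V. Costa and D.~Z. Figueiredo, \emph{Stochastic stability of jump discrete-time linear systems with Markov chain in a general Borel space}, IEEE Trans. Automat. Control, 59 (2014), pp.~223--227.

\bibitem{CF15} O.~L.~V. Costa and D.~Z. Figueiredo, \emph{LQ control of discrete-time jump systems with Markov chain in a general Borel space}, IEEE Trans. Automat. Control, 60 (2015), pp.~2530--2535.

\bibitem{CFM} O.~L.~V. Costa, M.~D. Fragoso, and R.~P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}, Springer, London, 2005.

\bibitem{OBG} M.~C. de Oliveira, J. Bernussou, and J.~C. Geromel, \emph{A new discrete-time robust stability condition}, Systems Control Lett., 37 (1999), pp.~261--265.

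\bibitem{OS} M.~C. de Oliveira and R.~E. Skelton, \emph{Stability tests for constrained linear systems}, in Perspectives in Robust Control, Springer, London, 2001, pp.~241--257.

\bibitem{Fujioka} H. Fujioka, \emph{A discrete-time approach to stability analysis of systems with aperiodic sample-and-hold devices}, IEEE Trans. Automat. Control, 54 (2009), pp.~2440--2445.

\bibitem{HH} Y. Hosoe and T. Hagiwara, \emph{On second-moment stability of discrete-time linear systems with general stochastic dynamics}, arXiv:1911.00308, 2019.

\bibitem{Petersen} I.~R. Petersen, \emph{A stabilization algorithm for a class of uncertain linear systems}, Systems Control Lett., 8 (1987), pp.~351--357.

\bibitem{WOH} M. Wakaiki, M. Ogura, and J.~P. Hespanha, \emph{LQ-optimal sampled-data control under stochastic delays: Gridding approach for stabilizability and detectability}, SIAM J. Control Optim., 56 (2018), pp.~2634--2661; arXiv:1805.06676.

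\bibitem{XHZD} C. Xiao, T. Hou, W. Zhang, and F. Deng, \emph{Small gain theorem-based robustness analysis of discrete-time MJLSs with the Markov chain on a Borel space and its application to NCSs}, arXiv:2502.14188, 2025.
\end{thebibliography}

\end{document}
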